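# Undecidability of Stationarity for Varying Coefficient and Threshold Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that there is an order $d$ at which no algorithm can decide, from the rational coefficients, whether a two-regime threshold autoregression with delay one, threshold zero and Gaussian errors is stationary. The same is proved for logistic smooth transition autoregressions, and for varying coefficient autoregressions in which each coefficient has its own smoothing variable. The hard instances lie on one polynomial curve in the parameter space. Each of them is either geometrically ergodic or diverges almost surely. The Gaussian law may be replaced by any integrable law whose density is locally bounded away from zero. The order $d$ is fixed, but very large. We also show that global asymptotic stability is undecidable for discrete-time piecewise linear systems with two pieces in a fixed dimension.

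KEY WORDS: Absolute regularity; Geometric ergodicity; Mortality problem; Nonlinear time series; Piecewise linear system

## 1 INTRODUCTION

Whether a linear autoregression is stationary is settled by locating the roots of a polynomial. Nonlinear autoregressions describe much richer dynamics, but their statistical theory still starts from stationarity and mixing. A criterion to replace the root condition has therefore been sought since Tong and Lim (1980) introduced the threshold model.

This paper concerns the autoregressive form of the varying coefficient model of Hastie and Tibshirani (1993),

$$Y_t=\sum_{s=1}^d f_s(X_{ts})\,T_{ts}+\varepsilon_t, \tag{1}$$

where the $X_{ts}$ and $T_{ts}$ are lagged values of the series. Yang, Härdle and Park (2002) showed that each $f_s$ can be estimated at the univariate rate. They assumed strict stationarity and geometric $\beta$-mixing in order to cover such autoregressions, and fitted one to West German GNP. This raises the question of how the assumption can be checked once the functions $f_s$ are given.

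We study two simple cases of (1). Let $\Phi$ be a transition function, such as the indicator of $(0,\infty)$ or the logistic distribution function. In the first model every coefficient has its own smoothing variable:

$$Y_t=\sum_{s=1}^d b_s\Phi(Y_{t-s})\,Y_{t-s}+\varepsilon_t. \tag{2}$$

In the second the smoothing variable is shared, as in Chen and Tsay (1993):

$$Y_t=\sum_{s=1}^d \{a_s+c_s\Phi(Y_{t-1})\}\,Y_{t-s}+\varepsilon_t. \tag{3}$$

When $\Phi$ is the indicator, (3) is the two-regime threshold autoregression.

For threshold models of order one, exact conditions were found by Petruccelli and Woolford (1984) and Chen and Tsay (1991). At higher orders there are sufficient conditions, based on Lyapunov functions (Chan and Tong 1985) or on the joint spectral radius and its refinements (Liebscher 2005, Kheifets and Saikkonen 2020, Duffy, Mavroeidis and Wycherley 2023). For threshold models with ARCH errors, Cline and Pu (2004) gave sharp conditions in terms of a Lyapunov exponent. To our knowledge, it has remained open whether the threshold model of general order admits a checkable necessary and sufficient condition.

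We prove that it does not. At a fixed, very large order, no algorithm decides stationarity of (2) or (3) from rational coefficients. This holds whenever $y\Phi(y)-y^+$ is bounded and the errors are integrable with a density locally bounded away from zero.

The closest earlier results come from control theory. Blondel and Tsitsiklis (1999) proved that stability is NP-hard for deterministic systems with two linear pieces. Undecidability is known for piecewise affine maps with an unrestricted number of pieces (Blondel et al. 2001a), for saturated linear systems of unrestricted dimension (Blondel et al. 2001b), and for constrained random walks (Gamarnik 2002). Those constructions can design the dynamics of many coordinates separately. Here there is one scalar equation with time-invariant coefficients, and the errors carry the state into every open set.

Three ingredients of our proof are borrowed. The use of Hooper's (1966) theorem to control all initial states follows Blondel et al. (2001b). The coding of stacks by real numbers is that of Moore (1990) and Siegelmann and Sontag (1995). Folding a network into the delay line of a single unit appears in Appeltant et al. (2011) and Stelzer et al. (2021), where an external periodic signal supplies the timing. Our main new step is a recursion that generates its own timing from any initial state, together with a realization of it by a single threshold.

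Section 2 states the results on stationarity. Section 3 treats the noise-free system and the size of the stationary distribution. Section 4 gives examples and the limits of the results. Assumptions and proofs are collected in the Appendix.

## 2 STATIONARITY OF VARYING COEFFICIENT AUTOREGRESSIONS

Write $|\cdot|$ for the $\ell_1$ norm, $y^\pm$ for positive and negative parts, and $\mathbf Y_t=(Y_t,\dots,Y_{t-d+1})$. We use three terms for a model.

- It is *stationary* if the Markov chain $\mathbf Y_t$ has an invariant probability $\pi$.
- It is *geometrically ergodic* if, in addition, $\pi$ has a finite mean and the law of $\mathbf Y_t$ given $\mathbf Y_0=\mathbf y$ is within $C(1+|\mathbf y|)\rho^t$ of $\pi$ in total variation, for some $\rho<1$. The stationary solution is then geometrically $\beta$-mixing, since its mixing coefficients are the $\pi$-averages of these distances (Davydov 1973).
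- It is *explosive* if $|\mathbf Y_t|\to\infty$ almost surely from every initial state. This excludes stationarity.

A Turing machine with a two-way infinite tape is *mortal* if it halts from every state and every tape content, including tapes with infinitely many nonblank symbols. Hooper (1966) proved that no algorithm decides mortality. By compactness, a mortal machine halts within a bounded number of steps. Hence the mortal machines can be listed by an algorithm, and the others cannot.

We turn a machine into an autoregression in three steps. The machine is first simulated by a fixed circuit of units $v\mapsto v^+$, whose weights depend on one number $\xi$. The units are next assigned to a sparse periodic set of times, so that each connection has its own lag. Large negative coefficients at the unused lags force any trajectory that does not contract into this periodic pattern. This gives (2). Finally, a linear filter converts (2) into (3), with an error of known sign which the circuit tolerates.

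**Theorem 1** *There exist an integer $d_0$, polynomials $a_s(\xi),b_s(\xi),c_s(\xi)$, $1\le s\le d_0$, of degree at most two with rational coefficients, and an algorithm assigning to each Turing machine $\mathcal M$ a rational $\xi\in(0,1/2]$, with the following property. Let $d\ge d_0$, and set the coefficients beyond lag $d_0$ to zero. Under assumptions A1 on $\Phi$ and A2 on the errors, given in the Appendix:*

*(i) if $\mathcal M$ is mortal, models (2) and (3) are geometrically ergodic;*

*(ii) if $\mathcal M$ is not mortal, both are explosive.*

*The algorithm can make $\xi$ smaller than any prescribed positive rational.*

The coefficients depend neither on $\Phi$ nor on the error distribution.

**Theorem 2** *Fix $d\ge d_0$, and fix $\Phi$ and an error distribution satisfying A1 and A2. For each of (2) and (3), no algorithm decides from the rational coefficients whether the model is stationary. The same holds for geometric ergodicity, for existence of a geometrically $\beta$-mixing stationary solution, and for explosiveness. Moreover, no algorithm lists the rational coefficient vectors of the nonstationary models, and the stationarity region is not semialgebraic.*

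In particular, any sufficient condition for stationarity that can be checked by a terminating computation misses some geometrically ergodic model of order $d_0$.

## 3 STABILITY AND MOMENTS

When $\Phi$ is the indicator and the errors are removed, (3) becomes

$$\mathbf y_{t+1}=F_0\mathbf y_t\ \text{ if } y_{t,1}\le0,\qquad \mathbf y_{t+1}=F_1\mathbf y_t\ \text{ if } y_{t,1}>0, \tag{4}$$

with companion matrices $F_0$ and $F_1$. The next theorem strengthens the NP-hardness result of Blondel and Tsitsiklis (1999) for systems with two pieces.

**Theorem 3** *For fixed $d\ge d_0$, no algorithm decides from rational $d\times d$ companion matrices $F_0,F_1$ whether (4) is globally asymptotically stable. This remains true if one is promised that the system is either globally exponentially stable or has an unbounded trajectory.*

The difficulty also affects models that are stationary.

**Theorem 4** *Fix $d\ge d_0$, let $\Phi$ be the indicator of $(0,\infty)$, and let the errors be standard normal. For each of (2) and (3), no algorithm returns, for every rational coefficient vector, a finite number that bounds the stationary value of $E|Y_t|$ whenever the model is geometrically ergodic.*

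## 4 EXAMPLES

For $\Phi(y)=1/(1+e^{-y})$ one has $|y\Phi(y)-y^+|\le1$, so A1 holds. Model (3) is then the logistic smooth transition autoregression (Teräsvirta 1994). In both (2) and (3) the coefficient functions are then bounded and monotone, with bounded derivatives of every order. Smoothness conditions of the kind used in estimation therefore do not make the mixing assumption decidable.

For the indicator, the positive part of (2) is the censored autoregression $Z_t=(\sum_sb_sZ_{t-s}+\varepsilon_t)^+$. Since $Y_t=\sum_sb_sZ_{t-s}+\varepsilon_t$, one model is stationary exactly when the other is. Under A2, stationarity of the censored model of order $d_0$ is thus undecidable as well.

We have not tried to reduce $d_0$, which is exponential in the size of a universal machine. The theorems say nothing about low orders, such as that of the GNP model, or about almost all coefficient vectors. They also leave open whether some procedure confirms stationarity whenever it holds and runs forever otherwise.

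## APPENDIX: PROOFS

### Preliminaries

The assumptions are as follows.

A1: *The function $\Phi:\mathbb R\to[0,1]$ is measurable, and $C_\Phi=\sup_y|y\Phi(y)-y^+|<\infty$.*

A2: *The errors are i.i.d. and independent of $\mathbf Y_0$, with $E|\varepsilon_t|<\infty$ and a density bounded away from zero on bounded sets.*

We write $\min x$ for the smallest coordinate of a vector $x$.

A *stack* holds an infinite word over $\{-1,1\}$. A *table machine* has four stacks and an integer $n_0$. At each step it removes the first $n_0$ letters of every stack. According to a finite table indexed by these letters, it then halts or puts a finite word on each stack. Noise will corrupt letters deep in a stack, so we need an infinite run that never uses them.

**Lemma A.1** *From $\mathcal M$ one can compute a table machine with the following properties. If $\mathcal M$ is mortal, it halts from all stack contents. Otherwise it has an infinite run in which no stack is read more than $n_0$ letters below its initial top.*

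**Proof.** Write a configuration of $\mathcal M$ as a triple $\gamma$: the state, the word to the left of the head, and the word starting at the head. Each instruction amounts to finitely many *rules*. A rule changes the state and replaces a prefix $\alpha$ of each word, of length at most one, by a prefix $\alpha'$ of length at most two.

Add a symbol $\#$ for unexplored tape. For each rule, add the variants in which $\alpha\to\alpha'$ is changed to $\#\to\alpha'\#$ on one or both words. A variant thus guesses $\alpha$. Add also a state $q_0$, with rules leading from it to every state of $\mathcal M$ without changing the words. Call all these rules $r_1,\dots,r_J$. Each is injective, and its inverse replaces prefixes of length at most three.

Any $k$ successive applications of rules yield at least $k-1$ steps of $\mathcal M$: cut each initial word at its first $\#$ and continue it with the guessed symbols. So if $\mathcal M$ is mortal, the length $\mu(\gamma)$ of the longest sequence of applications starting from $\gamma$ is bounded in $\gamma$. If not, an infinite sequence starts from $\gamma_0=(q_0,\#\#\cdots,\#\#\cdots)$.

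Consider a depth-first search with states $(\gamma,\omega,j)$, where $\omega$ is an infinite word of rule numbers and $1\le j\le J+1$.

- For $j\le J$, it moves to $(r_j\gamma,j\omega,1)$ if $r_j$ applies, and to $(\gamma,\omega,j+1)$ otherwise.
- From $(\gamma,j\omega,J+1)$, it moves to $(r_j^{-1}\gamma,\omega,j+1)$ if $r_j^{-1}$ applies, and halts otherwise.

Let $\mathcal M$ be mortal. By induction on $\mu(\gamma)$, the search passes from $(\gamma,\omega,j)$ to $(\gamma,\omega,J+1)$ in finite time. It then halts or moves to a triple with larger $\mu$. Since $\mu$ is bounded, it eventually halts.

If $\mathcal M$ is not mortal, the search from $(\gamma_0,\omega,1)$ explores an infinite, finitely branching tree. It never finishes, and it undoes only its own moves. The initial contents of the three words therefore stay in place.

Finally, code the symbols by binary blocks of length $n_0/3$. Keep the state and $j$ in the first $n_0$ letters of a fourth stack, and halt on reading an invalid code. ■

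The next lemma replaces the machine by a piecewise linear map of fixed size.

**Lemma A.2** *There are rational linear forms $\ell_{ij}$ on $\mathbb R^9$, $1\le i\le I$, $1\le j\le16$, matrices $A_i$ affine in $\xi$ with rational coefficients, and an integer $H\ge I$, none depending on $\mathcal M$, and an algorithm $\mathcal M\mapsto\xi$, such that the following hold for $\mathcal C_i=\{x:\ell_{ij}(x)\ge0\text{ for all }j\}$.*

*(a) For $0\le\xi\le1/2$, $|A_ix|\le H|x|$. If $x\in\mathcal C_i$, then $\min x\ge|x|/33$, $\min(A_ix)\ge|x|$, and $\min_j\ell_{i'j}(x)\le-|x|$ for $i'\ne i$.*

*(b) If $\mathcal M$ is mortal, the sequences with $0\ne x^{(k)}\in\mathcal C_{i_k}$ and $x^{(k+1)}=A_{i_k}x^{(k)}$ have bounded length.*

*(c) Otherwise there are $x^*$, indices $i_0,i_1,\dots$ and $\epsilon_0>0$ with this property. If $\lambda>0$, $|x^{(0)}-\lambda x^*|\le\epsilon_0\lambda$, and $|x^{(l+1)}-A_{i_l}x^{(l)}|\le\epsilon_0\lambda4^l$ for $l<k$, then*

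$$|x^{(k)}|\ge40^k\lambda/2,\qquad \ell_{i_kj}(x^{(k)})\ge3H|x^{(k)}|\ \text{ for all } j.$$

**Proof.** Fix a machine $\mathcal U$ with $Q$ control states, four data stacks and two work stacks. In each control state it pushes a letter, or pops a letter and branches on it, or halts, or *resets*.

A reset fills the first work stack with blanks, that is, letters $-1$. It fills the second with $r$ blanks, a letter $1$, a finite program, and then blanks. The machine next pops the second work stack through its first $1$. Using the work stacks as a tape, it then runs a fixed universal Turing machine on the program, and pushes or pops the data stacks, halts or resets when the program asks.

Take the program that performs one step of the table machine and then resets. From a reset to the next reset or halt there are at most $r+T$ instructions. Here $T$ does not depend on $r$, and is computable because the program has finitely many possible inputs.

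Code a word $\sigma_1\sigma_2\cdots$ by $s=3\sum_j\sigma_j5^{-j}\in[-3/4,3/4]$. Pushing $\sigma$ is the map $s\mapsto(s+3\sigma)/5$, and popping $\sigma$ is its inverse. The two reset words have codes $-3/4$ and $-3/4+\xi$, where $\xi$ is rational and $0<\xi\le2\cdot5^{-r}$. Choose $r$ so large that $(r+T)\xi\le1/2$ and $\xi$ is as small as required.

Let $\zeta\in\mathbb R^8$ consist of six stack codes, a timer, and a coordinate equal to $q/(2Q)$ in control state $q$. For each nonhalting $q$, and each letter $\sigma$ if $q$ pops, define a closed box as follows:

- the control coordinate is within $1/(8Q)$ of $q/(2Q)$;
- the popped stack, if any, satisfies $\sigma s\in[2/5,4/5]$;
- all other coordinates lie in $[-1,1]$.

These boxes are disjoint. On each, take the affine map that performs the instruction and sets the control coordinate to its next value. It sets the timer to zero at a reset and adds $\xi$ to it otherwise. The images lie in $[-2,2]^8$.

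Put $x=\lambda(1,\zeta_1+3,\dots,\zeta_8+3)$ with $\lambda\ge0$. The $i$th box becomes a cone $\mathcal C_i$ defined by 16 forms. Let $A_i$ apply the affine map to $\zeta$ and multiply $\lambda$ by 40. Choose $H\ge I$ to bound the norms of the $A_i$. Multiply the forms by a constant so large that the last inequality in (a) holds, and that $\ell_{ij}(x)\ge4H|x|$ whenever $\zeta$ lies in box $i$ at distance at least $\min\{1/20,1/(8Q)\}$ from its boundary. The rest of (a) follows from $|x|\le33\lambda$.

For (b), decode any real $s$ as the word that begins with $\sigma=\operatorname{sign}s$, where $\operatorname{sign}0=1$, and continues with the decoding of $5s-3\sigma$. This commutes with the instructions on their boxes. The timer forces an infinite orbit to pass through a reset. From then on the orbit decodes to an infinite run of the table machine, which Lemma A.1 excludes. The sets of points whose orbits stay in the boxes for $k$ steps are compact and nested, so one of them is empty.

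For (c), start at a reset with the run given by Lemma A.1. Its code stays at the stated distance from the boundaries of the boxes. The composition of the affine maps from step $l$ to step $k$ has a diagonal linear part. Each stack entry is either zero or 5 raised to the number of pops minus pushes. By Lemma A.1 for the data stacks, and the resets for the work stacks, this exponent is at most $l+C$. The composition maps one point of $[-1,1]^8$ to another, so its constant term is also $O(5^l)$. Hence

$$\|A_{i_{k-1}}\cdots A_{i_l}\|\le C\,40^{k-l}5^l=C\,40^k8^{-l}.$$

Let $x^*$ be the initial point with $\lambda=1$. Summing the perturbations shows that $x^{(k)}$ is within $C\epsilon_0\lambda40^k$ of the unperturbed orbit, whose norm is at least $40^k\lambda$. A small $\epsilon_0$ gives (c). ■

We now describe the circuit. A *node* with input $v$ takes a value $\theta v^+$ with $0\le\theta\le1$. The circuit has *tolerance* $\tau\geq0$ if $\theta=1$ whenever $v>\tau$. An arrow $\leftarrow$ specifies the input of a node.

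Given a node $h$ and a linear expression $\ell$, let $\operatorname{cap}(h,\ell)$ be the second of the two nodes

$$q\leftarrow h-\ell,\qquad \operatorname{cap}(h,\ell)\leftarrow h-q.$$

We call $q$ an *inner* node. Since $q\ge0$ and $h-\ell-\tau\le q\le(h-\ell)^+$,

$$\begin{aligned}
&\operatorname{cap}(h,\ell)\le\min\{h,(\ell+\tau)^+\},\\
&\operatorname{cap}(h,\ell)\ge\min(h,\ell)\quad\text{if }\min(h,\ell)>\tau,\\
&\operatorname{cap}(h,\ell)=\ell\quad\text{if }\tau<\ell<h-\tau.
\end{aligned}\tag{A.1}$$

One *round* starts from $g\ge0$ and $x\in[0,\infty)^9$, and evaluates in order

$$\begin{aligned}
&\kappa\leftarrow-2g,\qquad h_0\leftarrow g+\kappa,\\
&h_{ij}=\operatorname{cap}(h_{i,j-1},\ell_{ij}(x)),\quad\text{where }h_{i0}=h_0\text{ and }h_i:=h_{i,16},\\
&y_{i\nu}=\operatorname{cap}(h_i,(A_ix)_\nu),\\
&g'\leftarrow4H\Big(\sum_ih_i-2H\sum_\nu x_\nu\Big),\qquad x'_\nu\leftarrow\sum_iy_{i\nu}.
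\end{aligned}$$

The last ten nodes $(g',x')$ serve as $(g,x)$ in the next round. The node $\kappa$ is always zero here. Its purpose will appear in Lemma A.6.

Number the nodes $1,\dots,n$ in order of evaluation. Let $W_{kl}$ be the weight of the latest value of node $l$ in the input of node $k$. Then $W_{kk}=0$, and $W$ is affine in $\xi$.

Consider the directed graph of positive weights. Only edges leaving $g$ or $x$ pass from one round to the next. Those leaving $x$ end at inner nodes, which have no outgoing positive edges, and the only one leaving $g$ ends at $h_0$. Therefore

$$\text{every cycle of positive weights contains }g\text{ and has length greater than two.}\tag{A.2}$$

**Lemma A.3** *There are integers $C_1\ge8H$ and $C_2$, independent of $\xi$, such that a round with tolerance $\tau$ has the following properties.*

*(a) $g'\le C_1(|x|+\tau)/2$. If $g\le C_1|x|$, every node is at most $C_2|x|$.*

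*(b) Whatever the tolerance, $g=0$ implies $(g',x')=0$, and $(g,x)=0$ implies that every node is zero.*

*(c) If $\tau<|x|$ and $g'>0$, then $x\in\mathcal C_i$ and $x'=A_ix$ for some $i$.*

*(d) If $\tau<|x|$, $g\ge3H|x|$ and $\ell_{ij}(x)\ge3H|x|$ for all $j$, then $x'=A_ix$ and $g'\ge4H|x'|$.*

**Proof.** Part (a) follows from $h_i\le(\ell_{i1}(x)+\tau)^+$ and the boundedness of the weights. Part (b) follows from $\operatorname{cap}(h,\ell)\le h$.

In (c) we have $\sum_ih_i>2H|x|$. If $x\notin\mathcal C_i$ then $h_i\le\tau$, so $x$ belongs to some $\mathcal C_i$. By Lemma A.2(a) and (A.1), $h_{i'}=y_{i'\nu}=0$ for $i'\ne i$. Thus $h_i>2H|x|$. Since $|x|\le(A_ix)_\nu\le H|x|$, (A.1) gives $x'_\nu=y_{i\nu}=(A_ix)_\nu$.

In (d), (A.1) gives $h_i\ge3H|x|$. Hence $g'\ge4H^2|x|\ge4H|A_ix|$, and (c) applies. ■

Put $P=10^{n+1}$. Regard $S=\{10,10^2,\dots,10^n\}$ and $D=S-S$ as sets of residues modulo $P$.

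**Lemma A.4** *The residues $10^k-10^l$, $k\ne l$, are distinct and nonzero. Moreover:*

*(a) Three distinct residues whose differences lie in $D$ belong to a set $\Sigma$ of the form $\varphi+S$ or $\varphi-S$.*

*(b) A residue whose differences from three distinct elements of such a set $\Sigma$ lie in $D$ belongs to $\Sigma$.*

**Proof.** If $\sum_km_k10^k\equiv0$ and $\sum_k|m_k|\le9$, the sum vanishes as an integer, and its lowest nonzero coefficient would be divisible by 10. So all $m_k=0$. Short identities therefore hold only by formal cancellation, which proves the first claim.

For (a), translate the residues to $0$, $10^k-10^l$ and $10^{k'}-10^{l'}$. The last two differ by an element of $D$ only if $k=k'$ or $l=l'$. Take $\Sigma=10^k-S$ or $\Sigma=-10^l+S$ accordingly.

For (b), we may assume $\Sigma=S$. The residue equals $10^k+10^l-10^m$ for three values of $k$, and the three expressions are formally identical. Unless they reduce to a single power, three different powers have positive coefficients. This is impossible. ■

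Let $p=4P+5$. For integers $K\ge L>0$ and $1\le j\le p$, define

$$b_j=\begin{cases}
W_{kl},& j<P,\ j\equiv10^k-10^l,\\
0,& j\ge P,\ j\in D\pmod P,\\
-L,& j\ge2,\ j\notin D\pmod P,\\
-K,& j=1.
\end{cases}\tag{A.3}$$

The constants are chosen in the following order, uniformly in $\xi\in[0,1/2]$. Take an integer $B\ge2$ with $\sum_j2^jb_j^+\le B$. This does not involve $L$ or $K$. Put $T_1=p+(n+5)P$, and choose an integer $T_0>T_1$ with $2^{T_1-T_0}B^{T_1}\le1/2$. Then let

$$\Gamma=\max(2C_2,\,300H,\,2C_1B^{2T_0}),\qquad \eta=\frac1{2B^P\Gamma},\qquad L\ge B^{3P}\Gamma+1.$$

Lemmas A.5–A.7 hold for every such $L$ and every $K\ge L$.

A *path with errors* $e_t\ge0$ consists of numbers $w_t\ge0$ for $t>-p$, a number $N_0\ge\max_{0\le j<p}2^{-j}w_{-j}$, and numbers $\theta_t\in[0,1]$. With

$$v_t=\sum_{j=1}^pb_jw_{t-j},\qquad N_t=\max(w_t,N_{t-1}/2),$$

we require, for $t\ge1$,

$$|w_t-\theta_tv_t^+|\le e_t,\qquad \theta_t=1\ \text{ whenever }\ v_t>\eta N_{t-1}+e_t.\tag{A.4}$$

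The path is *exact* if $e_t\equiv0$. For every path,

$$v_t\le\sum_jb_j^+w_{t-j}\le BN_{t-1},\qquad N_t\le BN_{t-1}+e_t.\tag{A.5}$$

Relative to a time $t$, assign node $k$ to the times congruent to $t+10^k$ modulo $P$, and call the other times *idle*. Let $(g,x)$ be the values of $w$ at the last ten nodes in $(t-P,t]$. We say that $w$ is *locked* at $t$ if it vanishes at the idle times in $(t-p,t]$, and

$$g\le C_1|x|,\qquad 0<N_t\le\Gamma\min x.\tag{A.6}$$

**Lemma A.5** *Let $w$ be locked at $t$, with $w_s=\theta_sv_s^+$ for $s>t$. Then $v_s\le-\min x$ at every idle $s\in(t,t+3P]$, and the next three blocks of length $P$ are rounds of the circuit. If the first has tolerance $\tau<|x|$, one of the following holds:*

*(i) $g'=0$, and $w_s=0$ for all $s>t+2P$;*

*(ii) $x\in\mathcal C_i$ and $x'=A_ix$ for some $i$, and $w$ is locked at $t+P$, even with $C_1/2$ and $\Gamma/2$ in (A.6).*

**Proof.** By Lemma A.4(b), an idle $s\in(t,t+3P]$ is separated from one of the nine nodes $x_\nu$ by a lag outside $D$. This lag is less than $4P$. By (A.5),

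$$v_s\le B^{3P}N_t-L\min x\le-\min x.$$

So $w$ vanishes at these idle times, and (A.3) supplies each node with its circuit input.

If $g'=0$, Lemma A.3(b) shows that the third block vanishes. All positive coefficients have lags below $P$, so $w$ then stays zero.

If $g'>0$, Lemma A.3(c) gives $x'=A_ix$, and hence $\min x'\ge|x|$. By Lemma A.3(a),

$$g'\le C_1|x|\le C_1|x'|/9,\qquad N_{t+P}\le\max(N_t/2,\,C_2|x|)\le\Gamma\min x'/2.$$

This proves (ii). ■

The next lemma shows that the timing arises by itself.

**Lemma A.6** *An exact path with $N_0\le1$ either satisfies $N_{T_0}\le1/2$ or is locked at some time $t\le T_0$.*

**Proof.** If $w_s\le1/2$ on $(T_1,T_0]$, the choice of $T_0$ gives $N_{T_0}\le1/2$. Suppose therefore that $w_{t_0}>1/2$ for some $t_0\in(T_1,T_0]$.

Whenever $s\ge1$ and $w_s>0$, there is a lag $j<P$ with $b_j>0$ and $w_{s-j}\ge w_s/B$. Follow such lags back from $t_0$, and call the positive times visited *marked*. Every $P$ consecutive integers in $[1,t_0]$ include a marked time. At marked times, $w_s\ge\delta:=B^{-T_0}/2$.

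If $s\le T_0$ follows a marked time at a lag $j\le p$ outside $D$, then

$$v_s\le B^{T_0}-L\delta<0,\quad\text{so } w_s=0.\tag{A.7}$$

Thus any two of four consecutive marked times differ by an element of $D$. Three consecutive marked times have distinct residues, since otherwise there would be a positive cycle of length two, contrary to (A.2).

By Lemma A.4(a), the first three marked times lie in a set $\Sigma=\varphi\pm S$. By Lemma A.4(b) and induction, all marked times do. Every $s\in(3P,t_0]$ is preceded, within distance $3P$, by three consecutive marked times. Lemma A.4(b) and (A.7) then give $w_s=0$ unless $s\in\Sigma$.

Assign node $k$ to the residue $\varphi\pm10^k$. On $(3P+p,t_0]$, the inputs of the nodes are given by $W$ if $\Sigma=\varphi+S$, and by its transpose if $\Sigma=\varphi-S$. The tolerance is $\tau=\eta B^{T_0}<\delta/C_1$.

The marked times trace a walk along positive weights, forwards or backwards. The interval $(t_0-(n+1)P,t_0-P]$ contains at least $n$ of them. By (A.2), one of these, say $s$, carries the node $g$. All times within distance $P$ of $s$ lie in $(3P+p,t_0]$.

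Suppose that $\Sigma=\varphi-S$. The nodes $h_0,\kappa,g$ then occur in this order, and the transposed weights give

$$\kappa\leftarrow h_0,\qquad g\leftarrow h_0-2\kappa.$$

If $h_0>\tau$ then $g=0$, and otherwise $g\le\tau$. Both contradict $w_s\ge\delta$.

Hence $\Sigma=\varphi+S$, and $s$ lies in a round with $g'\ge\delta$. By Lemma A.3(a), the input of this round has $|x|>\delta/C_1>\tau$. By Lemma A.3(c), $\min x'\ge|x|$. At the end $t$ of the round we have $g'\le C_1|x'|$ and $N_t\le B^{T_0}\le\Gamma\min x'$, so $w$ is locked. ■

**Lemma A.7** *(a) If $\mathcal M$ is mortal, there are $C$ and $\rho\in(1/2,1)$ such that every path satisfies*

$$N_t\le C\Big(\rho^tN_0+\sum_{s=1}^t\rho^{t-s}e_s\Big).$$

*(b) Otherwise there are $\epsilon>0$ and a nonnegative sequence $w^*$ supported on $(-P,0]$ with this property. Let $\lambda>0$, $|w_s-\lambda w_s^*|\le\epsilon\lambda$ for $-p<s\le0$, $N_0\le\lambda(\max w^*+\epsilon)$, and $e_t\le\epsilon\lambda4^{t/P}$ for $t\ge1$. Then, for all $k\ge0$,*

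$$\sum_{(k-1)P<s\le kP}w_s\ge40^k\lambda/2.$$

**Proof.** (a) Suppose that an exact path is locked at $t$. Its next round has tolerance at most $\eta B^PN_t\le|x|/2$. By Lemmas A.5 and A.2(b), the path vanishes after a bounded number of rounds, and $N_t$ is then halved at every step. With Lemma A.6 and homogeneity, this shows that every exact path reduces $N_t$ by half within a bounded time. By iteration and (A.5), there is a $T_2$ such that $N_{T_2}\le N_0/4$ for all exact paths.

We claim that $N_{T_2}\le N_0/2$ whenever $\sum_{s\le T_2}e_s\le\epsilon N_0$, for some $\epsilon>0$. If not, take counterexamples with $N_0=1$ and errors tending to zero. The finitely many numbers $w_s,\theta_s$ with $s\le T_2$ are bounded, so they converge along a subsequence. The limit satisfies (A.4) without errors, because the inequality forcing $\theta_s=1$ is strict. It extends to an exact path with $N_{T_2}\ge1/2$, a contradiction.

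Using (A.5) for larger errors, we obtain $N_{T_2}\le N_0/2+C\sum_{s\le T_2}e_s$ for every path. Iteration proves (a).

(b) Let $w^*$ have $x=x^*$ and $g=4H|x^*|$ at its last ten nodes, and be zero elsewhere. Write $(g^{(k)},x^{(k)})$ for the last ten nodes of $w$ before time $kP$, and put $E_k=\epsilon\lambda4^k$. We prove the following statements at $t=kP$ by induction:

1. The idle values in $(t-p,t]$ are at most $E_k$.
2. $g^{(k)}\ge3H|x^{(k)}|$, and (A.6) holds.
3. $|x^{(l+1)}-A_{i_l}x^{(l)}|\le C_3E_l$ for $l<k$.

Here $C_3$, specified below, depends only on the $b_j$. For small $\epsilon$ the statements hold at $k=0$, since $C_1\ge8H$, $\Gamma\ge300H$ and $\min x^*\ge|x^*|/33$.

Assume them at $k$. For small $\epsilon$, Lemma A.2(c) applies. In particular $x^{(k)}\in\mathcal C_{i_k}$ and $E_k\le2\epsilon|x^{(k)}|$.

Define $\bar w$ by setting the idle values in $(t-p,t]$ to zero, keeping $N_t$, and continuing by $\bar w_s=\theta_s\bar v_s^+$ with the same $\theta_s$. This recursion is Lipschitz, uniformly in the $\theta_s$. Hence there is a $C_3$ such that

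$$\sum_{t<s\le t+P}(|w_s-\bar w_s|+|v_s-\bar v_s|)\le C_3E_k.$$

The sequence $\bar w$ is locked at $t$, and its next round has tolerance at most $|x^{(k)}|/2+O(E_k)<|x^{(k)}|$. Lemma A.3(d) gives $\bar x'=A_{i_k}x^{(k)}$ and $\bar g'\ge4H|\bar x'|$. This proves statement 3 at $k+1$.

By Lemma A.5, $\bar w$ satisfies (A.6) at $t+P$ with halved constants. These margins absorb errors of order $\epsilon|x^{(k)}|$, which proves statement 2. At the new idle times, $v_s\le-|x^{(k)}|/33+C_3E_k<0$. So $w_s\le e_s\le E_{k+1}$, which proves statement 1.

None of the restrictions on $\epsilon$ depends on $k$ or $\lambda$. Lemma A.2(c) now gives the stated growth. ■

It remains to show that the two autoregressions produce paths. Let $z$ denote the backshift operator. For (2), use the coefficients (A.3), and write $b(z)=\sum_jb_jz^j$. For (3), let $a_s$ and $c_s$ be the coefficients of

$$a(z)=-K^{-1}\sum_{j=2}^pb_jz^{j-1},\qquad c(z)=-Kz\{1-a(z)^2\}.\tag{A.8}$$

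Then $b=-Kz(1+a)$ and $c=b(1-a)$. These coefficients are rational polynomials in $\xi$ of degree at most two. Set $d_0=2p-1$.

Extend the series by $Y_t=0$ for $t\le-d$. Put $u=Y$ in model (2) and $u=-(1-a)Y$ in model (3). In both cases let $w_t=u_t^+$ and $N_t=\sup_{j\ge0}2^{-j}w_{t-j}$. Let $m_t=0$ in model (2) and $m_t=\sup_{j\ge0}2^{-j}u^-_{t-j}$ in model (3).

**Lemma A.8** *The integers $L$ and $K$ can be chosen, independently of $\xi$ and $\Phi$, so that in both models $w$ is a path and, for $t\ge1$,*

$$\begin{aligned}
&e_t\le C(C_\Phi+|\varepsilon_t|+m_{t-1}),\qquad m_t\le m_{t-1}/2+KC_\Phi+|\varepsilon_t|,\\
&|Y_t|\le C(N_t+m_t+e_t).
\end{aligned}\tag{A.9}$$

**Proof.** In model (2), $|Y_t-v_t|\le e_t:=C_\Phi\sum_j|b_j|+|\varepsilon_t|$. We take $\theta_t=1$ and use $|v_t|\le CN_{t-1}\le2CN_t$.

For model (3), define the power series $\Delta(z)=Kz\sum_{k\ge2}a(z)^k$. We first make its coefficients nonnegative.

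The coefficient of $z^j$ in $Ka(z)$ equals $L$ on a set $\mathcal I\subset\{1,\dots,p-1\}$, and is bounded independently of $L$ elsewhere. The set $\mathcal I$ contains every $j\not\equiv9\pmod{10}$ in this range. It follows that $\mathcal I+\mathcal I=\{2,\dots,2p-2\}$. Indeed, the four extreme sums are obtained from $1,2,p-2,p-1\in\mathcal I$. Every other sum has three consecutive choices of first summand, of which at most two are excluded. Consequently $\mathcal I+\mathcal I+\mathcal I=\{3,\dots,3p-3\}$ as well.

On these ranges, each coefficient of $(Ka)^2$ and $(Ka)^3$ is a polynomial in $L$ with a positive integer as leading coefficient. Fix $L$ so large that all are positive, uniformly in $\xi$. Every $a^k$ with $k\ge2$ is a product of squares and cubes, so $\Delta$ has nonnegative coefficients.

Since $\Delta(2)=O(1/K)$, we may now fix $K\ge L$ with $\sum_j2^j|a_j|\le1/2$ and $\Delta(2)\le\eta/2$. Then

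$$-m_{t-1}/4\le(\Delta u)_t\le\eta N_{t-1}/4.\tag{A.10}$$

From $c=b(1-a)$ and $b-\Delta=-Kz/(1-a)$, we get for $t\ge1$

$$u_t=\Phi(Y_{t-1})(bu)_t-\varepsilon_t,\qquad KY_{t-1}=(bu)_t-(\Delta u)_t.\tag{A.11}$$

As $y\Phi(y)\ge-C_\Phi$, (A.10) and (A.11) give $u_t^-\le KC_\Phi+m_{t-1}/4+|\varepsilon_t|$. This proves the bound on $m_t$.

Let $C_4=\sum_j2^j|b_j|$. Then $|(bu)_t-v_t|\le C_4m_{t-1}$, and therefore

$$|w_t-\Phi(Y_{t-1})v_t^+|\le C_4m_{t-1}+|\varepsilon_t|.$$

Put $e_t=4C_4m_{t-1}+|\varepsilon_t|+2KC_\Phi$. If $v_t>\eta N_{t-1}+e_t$, then (A.10) and (A.11) give $KY_{t-1}\ge3v_t/4>0$. Hence $\{1-\Phi(Y_{t-1})\}v_t\le2KC_\Phi$. So (A.4) holds with $\theta_t=1$ in this case, and with $\theta_t=\Phi(Y_{t-1})$ otherwise.

Finally, $Y=-(1-a)^{-1}u$ gives $|Y_t|\le2(N_t+m_t)$. ■

### Proof of main results

**Proof of Theorem 1.** Take $\xi$ from Lemma A.2, and the coefficients from (A.3) and (A.8). The regression functions are locally bounded. By A2, the $d$-step transition density of $\mathbf Y_t$ is therefore bounded away from zero on every product of bounded sets.

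(i) Lemma A.7(a) and (A.9) give the pathwise bound

$$|\mathbf Y_t|\le C\Big\{\rho^t|\mathbf Y_0|+\sum_{s=1}^t\rho^{t-s}(C_\Phi+|\varepsilon_s|)\Big\}.\tag{A.12}$$

Let $V(\mathbf y)=1+|\mathbf y|$, and let $\mathsf P$ be the transition kernel over a sufficiently large multiple of $d$ steps. Then $\mathsf PV\le V/2+C$. The density bound makes $\mathsf P$ irreducible and aperiodic, and makes the sublevel sets of $V$ small.

Under these conditions, the drift theorem (Meyn and Tweedie 1993, Theorems 15.0.1 and 16.0.1) yields a unique invariant probability $\pi$ for $\mathsf P$, with $\pi(V)<\infty$ and

$$\|\mathsf P^k(\mathbf y,\cdot)-\pi\|_{TV}\le CV(\mathbf y)\rho_1^k,\qquad\rho_1<1.$$

By uniqueness, $\pi$ is also invariant for the one-step kernel. The distance to $\pi$ does not increase with time, so the model is geometrically ergodic.

(ii) Put $Y^*=w^*$ in model (2) and $Y^*=-(1-a)^{-1}w^*$ in model (3). Both vanish at times $s\le-P$. Let $\mathbf y^*=(Y^*_0,\dots,Y^*_{1-d})$. If $|\mathbf Y_0-\lambda\mathbf y^*|<1$, then $|u_s-\lambda w_s^*|\le C$ for all $s\le0$, and $m_0\le C$. Here $C$ does not depend on $\lambda$.

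The event that $|\varepsilon_t|\le2tE|\varepsilon_1|$ for all $t\ge1$ has probability at least $1/2$. On this event, (A.9) gives $e_t\le Ct$. Fix $\lambda$ so large that Lemma A.7(b) applies. The values of $u$ in the last completed block are bounded by a multiple of $|\mathbf Y_t|$, so $|\mathbf Y_t|\to\infty$ on the event.

Let $\mathcal E=\{|\mathbf Y_t|\to\infty\}$ and $R>0$. From $\{|\mathbf y|\le R\}$, the unit ball around $\lambda\mathbf y^*$ is reached in $d$ steps with probability bounded away from zero. The conditional probability of $\mathcal E$ given the past is thus bounded away from zero whenever $|\mathbf Y_t|\le R$. By Lévy's zero–one law it converges to $1_{\mathcal E}$. So $\mathcal E$ would hold almost surely on the event of infinitely many visits to $\{|\mathbf y|\le R\}$, and that event must be null. As $R$ is arbitrary, the model is explosive. ■

**Proof of Theorem 2.** By Theorem 1, a decision procedure for any of the four properties would decide mortality. A list of the nonstationary models would give a list of the machines that are not mortal. Both contradict Hooper's theorem.

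If the stationarity region were semialgebraic, the corresponding set of $\xi$ would be a finite union of intervals and points. But Theorem 1, applied to one mortal and one nonmortal machine, shows that this set and its complement both accumulate at zero from the right. ■

**Proof of Theorem 3.** Take $C_\Phi=0$ and $\varepsilon_t=0$ in the pathwise arguments above. If $\mathcal M$ is mortal, (A.12) is global exponential stability. Otherwise the trajectory from $\mathbf y^*$ has $e_t=0$, and it is unbounded by Lemma A.7(b). ■

**Proof of Theorem 4.** Suppose that such an algorithm exists, and let $R\ge1$ be an integer exceeding its output for the model attached to $\mathcal M$. Put

$$J_t=\int_{[0,1]^d}E\big(|\mathbf Y_t|\ \big|\ \mathbf Y_0=\mathbf y\big)\,d\mathbf y.$$

Compute a rational $\kappa_0>0$ such that the $d$-step transition density is at least $2\kappa_0$ on $\{|\mathbf y|\le2dR\}\times[0,1]^d$.

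If $\mathcal M$ is mortal, Markov's inequality gives $\pi(|\mathbf y|\le2dR)\ge1/2$. So $\pi$ dominates $\kappa_0$ times Lebesgue measure on $[0,1]^d$, and $J_t\le dR/\kappa_0$ for all $t$. If $\mathcal M$ is not mortal, $J_t\to\infty$ by Fatou's lemma.

Each $J_t$ is the integral of an explicit rational piecewise linear function against uniform and Gaussian densities, and can be computed to any accuracy. A search for $t$ with $J_t>dR/\kappa_0$ therefore terminates exactly when $\mathcal M$ is not mortal. This would list the nonmortal machines, which is impossible. ■
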